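# Fastest Mixing Markov Chain near a Product Chain

Claude

*Autonomous unpublished manuscript*

We ask how much faster a product Markov chain, such as simple random walk on the $n$-dimensional hypercube, can be made to mix by a small change that keeps it symmetric and nearest-neighbor. We determine the answer up to a constant factor, for a fixed symmetric irreducible factor chain and large $n$. If the rows of the transition matrix may change by $\delta$ on average, where $n^{-1/2}\le\delta\le n^{-1/\log\log n}$, then the least total variation mixing time has order $n\log(1/\delta)$. This order can be attained while giving up an arbitrarily small fixed fraction of the spectral gap. In particular, the hypercube carries symmetric chains that have asymptotically the largest possible gap and yet mix in $o(n\log n)$ steps.

Let $Q$ be a symmetric irreducible stochastic matrix on a set $V$ of $q\ge2$ points, and let $G$ be the graph of its possible moves. Put $L=I-Q$, and let $\gamma$ be the least positive eigenvalue of $L$. The *product chain* $Q_n$ on $V^n$ picks a coordinate at random and moves it according to $Q$. Its spectral gap is $\gamma/n$. When $Q$ exchanges two points, $\gamma=2$ and $Q_n$ is simple random walk on the hypercube. When $Q$ is the fastest mixing chain on a path [3], $\gamma=1-\cos(\pi/q)$ and $Q_n$ is a walk on an $n$-dimensional grid.

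By a *chain on $G^n$* we mean a symmetric stochastic matrix $P$ on $V^n$ whose moves change one coordinate along an edge of $G$. We write $\mu(P)$ for its second-largest eigenvalue modulus. With $\pi$ the uniform distribution, its mixing time and its distance from the product chain are

$$\tau(P)=\min\Big\{t:\max_x\|P^t(x,\cdot)-\pi\|_{\rm TV}\le\tfrac14\Big\},\qquad D(P)=\sum_x\pi(x)\,\|P(x,\cdot)-Q_n(x,\cdot)\|_{\rm TV}.$$

Our question is how small $\tau(P)$ can be when $D(P)\le\delta$. For $\delta$ in the stated range and $n$ large, we show that $\tau(P)\ge(n/\gamma)(\log(1/\delta)-C)$. We also show that, for each fixed $\varepsilon\in(0,1)$, some chain satisfies

$$D(P)\le\delta,\qquad \mu(P)\le1-(1-\varepsilon)\frac\gamma n,\qquad \tau(P)\le\frac C\varepsilon\,n\log\frac1\delta. \tag{1}$$

Here $C$ depends only on $Q$. At $\delta=n^{-1/\log\log n}$ the mixing time is $O(n\log n/\log\log n)$, whereas $Q_n$ itself needs at least a constant times $n\log n$ steps.

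The fastest mixing problem of [4] minimizes $\mu$ as a substitute for $\tau$. On a path the substitute works perfectly: Fill and Kahn [7] proved that the optimal chain of [3] is also the fastest in total variation, among chains started at an endpoint. On the hypercube, $\mu$ is minimized by putting probability $1/(n+1)$ on every edge and loop [2]. That chain has $1-\mu=2/(n+1)$ and mixes in about $\frac14n\log n$ steps [5]. Letting $\varepsilon$ tend to zero slowly in (1) gives chains on the hypercube with

$$D(P)\to0,\qquad 1-\mu(P)\sim2/n,\qquad \tau(P)=o(n\log n).$$

Thus chains that come arbitrarily close to the eigenvalue optimum can beat it in total variation by an unbounded factor.

Hayes and Sinclair [8] proved an $n\log n$ lower bound for reversible single-site chains that choose sites uniformly and use local rules of bounded degree. They also built faster spin systems of unbounded degree. Here the state space and the uniform target are prescribed, and our rules are not local in their sense. Ding and Peres [6] and Hermon and Kozma [9] constructed special graphs whose mixing times are sensitive to bounded changes in the edge weights. Our result concerns every product chain of the kind above, but uses a different notion of perturbation: the change is small on average, and is not bounded in ratio on each edge. For $\delta>n^{-1/\log\log n}$ we have no matching lower bound. In particular, we leave open whether some symmetric chain on the hypercube mixes in $O(n)$ steps.

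The result can also be read in terms of diffusive load balancing, as in [3]. Put a processor at each vertex of $G^n$, and let each link transfer a fixed fraction of the imbalance across it in every round. Then $\tau(P)$ counts the rounds needed to balance the worst initial load, up to a quarter of the total. By (1), retuning a vanishing share of the total link weight saves an unbounded factor in this count, with almost no loss in the long-run rate.

We turn to the proofs. Norms and inner products of functions refer to the uniform probability measure. The lower bound is a perturbed form of Wilson's eigenfunction argument [10].

**Lemma 1.** *There is a constant $C=C(Q)$ such that, for large $n$ and $n^{-1/2}\le\delta\le1$, every chain on $G^n$ with $D(P)\le\delta$ has $\tau(P)\ge(n/\gamma)(\log(1/\delta)-C)$.*

*Proof.* Take $h$ with $Lh=\gamma h$ and $\|h\|_2=1$, so that $|h|\le\sqrt q$. Start the chain from a uniform point $X_0$, and put

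$$F(x)=\frac1n\sum_ih(X_{0,i})h(x_i),\qquad a=1-\gamma/n.$$

Then $Q_nF=aF$, and $F$ changes by at most $2q/n$ along an edge. Hence

$$F(X_{s+1})=aF(X_s)+b_s+m_s,$$

where the $m_s$ are martingale differences bounded by $4q/n$ and $|b_s|\le(4q/n)\|P(X_s,\cdot)-Q_n(X_s,\cdot)\|_{\rm TV}$. Each $X_s$ is uniform, so $\mathbf E|b_s|\le4q\delta/n$. Also $\mathbf E|F(X_0)-1|=O(n^{-1/2})$. Summing the recursion gives

$$\mathbf E|F(X_t)-a^t|\le4q\delta/\gamma+O(n^{-1/2})\le C'\delta,$$

with $C'\ge1$ depending only on $Q$. For a uniform point $X$ independent of $X_0$, we have instead $\mathbf E|F(X)|\le n^{-1/2}\le\delta$.

If $a^t\ge20C'\delta$, the event $F\ge a^t/2$ has probability at least $9/10$ for $X_t$ and at most $1/10$ for $X$. So $\tau(P)>t$. □

The idea behind (1) is the following. When each coordinate runs for time $S$, its remaining bias is about $e^{-\gamma S}$. We store faint copies of the initial bias in a small memory, which forgets slightly more slowly than the coordinates do. Later we add the copies back with signs chosen to cancel what remains. The signs and sizes must depend on $S$, which is random and can be estimated only roughly. Classical Richardson extrapolation turns the rough estimate into a very accurate cancellation.

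Until the theorem, fix $0<\varepsilon\le1/8$, assume that $n^{-1/100}\le\delta\le n^{-1/\log\log n}$, and take $n$ large in terms of $Q$ and $\varepsilon$. Put $\Delta=1/\delta$ and

$$R=\Delta^4,\qquad k=\lceil\Delta^7\rceil,\qquad N=\lceil(30+8\log_2q)\log\Delta\rceil,\qquad T=\frac{6N}{\varepsilon\gamma},$$

$$g=\Big\lceil\frac{\log n}N\Big\rceil,\qquad K=\lceil\sqrt{\log n}\,\rceil,\qquad \zeta=(\log n)^{-1/8},\qquad \ell=\lceil\log_2(3kq)\rceil.$$

Then $\Delta$ exceeds every fixed power of $\log n$, and $K=o(\log\Delta)$. Moreover,

$$3kq\le e^N,\qquad \sum_{j\le g}(3kq)^j\le n,\qquad (2\zeta)^N\le n^{-3}. \tag{2}$$

The last inequality uses $N\ge30\log n/\log\log n$.

**Lemma 2.** *Let $0\le\rho_0\le(1-2\varepsilon)\gamma$ and $\rho_i=\rho_0+i\varepsilon\gamma/N$ for $0\le i<N$. Let $j\ge1$, $\lambda\ge j\gamma$, and $\hat S\ge T$. There are real numbers $a_i=a_i(\lambda,\hat S)$ with $\sum_i|a_i|\le e^{-jN}$ such that*

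$$\Big|e^{-\lambda S}-\sum_ia_ie^{-\rho_iS}\Big|\le(2\zeta)^N\qquad(|S-\hat S|\le\zeta\hat S).$$

*Proof.* Let $\Lambda_i$ be the Lagrange basis polynomials for the nodes $\rho_i$, and set $a_i=\Lambda_i(\lambda)e^{-(\lambda-\rho_i)\hat S}$. Put $v=(\lambda-\rho_0)/(\varepsilon\gamma)$, so that $v\ge j+1$. The nodes are equally spaced, and therefore

$$\sum_i|\Lambda_i(\lambda)|\le\sum_i\frac{(vN)^{N-1}}{i!\,(N-1-i)!}\le e^{2vN}.$$

Since $(\lambda-\rho_i)\hat S\ge(v/2)\varepsilon\gamma T=3vN$, the bound on the coefficients follows.

Now apply the interpolation remainder formula to the function $\rho\mapsto e^{-\rho(S-\hat S)}$. It bounds the error by

$$e^{-\lambda\hat S}\,\frac{(\lambda\zeta\hat S)^N}{N!}\,e^{\lambda\zeta\hat S}\le\Big(\frac\zeta{1-\zeta}\Big)^N\le(2\zeta)^N,$$

where we used $w^N/N!\le e^w$ with $w=(1-\zeta)\lambda\hat S$. □

We first work in continuous time. To *run a coordinate at rate $r$* is to apply the generator $rL$ to it. To *refresh* a set of coordinates is to replace them by independent uniform values.

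We reserve $O(\log n)$ coordinates for a controller, described later, and divide the others into *blocks*. A block has between $k$ and $3k$ main coordinates, denoted $x$, and the following $O(\log n)$ auxiliary coordinates:

- A *memory* $y$, consisting of one switch coordinate and a register. The register has $K$ clock pairs, $g\ell$ label pairs, and $N$ tuning coordinates numbered $0,\dots,N-1$. The two coordinates in a pair are numbered $0$ and $1$.
- A *gate* $z$, with a distinguished value $z_0$ of uniform probability $\theta\in[\Delta^{-5}/q,\Delta^{-5}]$.
- Three *dice* $\omega_0,\omega_1,\omega_2$. Each consists of $\lceil5\log_qn\rceil$ coordinates, and is read as a point of an equally spaced grid in $(0,1]$ with mesh at most $n^{-5}$.

Fix $o\in V$, and let $\lambda_o$ be the least eigenvalue of the matrix obtained by deleting row and column $o$ from $L$. Irreducibility and interlacing give $0<\lambda_o\le\gamma$. Put $r=(1-2\varepsilon)\gamma/\lambda_o$. The least eigenvalue $e(v)$ of $rL+v\mathbf 1_{\{o\}}$ increases to $r\lambda_o$ as $v\to\infty$. Hence

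$$(1-3\varepsilon)\gamma\le e(v)\le(1-2\varepsilon)\gamma\qquad(v\ge R\gamma). \tag{3}$$

In the *idle dynamics* of a block, the main coordinates, the gate, and the dice run at rate $1$, and the switch runs at rate $r$. Every register coordinate runs at rate $R$ while the switch equals $o$. In addition, tuning coordinate $i$ always runs at rate $i\varepsilon/N$.

This generator is symmetric, and its gap is at least $(1-3\varepsilon)\gamma$. To see this, expand the register in products of eigenfunctions of $L$. For the constant product, the switch has gap $r\gamma\ge(1-2\varepsilon)\gamma$. For every other product, (3) applies.

Let $L_x$ be the generator that runs all main coordinates at rate $1$. Fix an orthonormal eigenbasis of $L$ containing the constant function, and consider the product eigenfunctions $\varphi$ of $L_x$. The *degree* of $\varphi$ is its number of nonconstant factors. A function of degree $j$ has eigenvalue $\lambda_\varphi\ge j\gamma$ and satisfies $|\varphi|\le q^{j/2}$. There are at most $(3kq)^j$ such functions, and

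$$\sum_{\deg\varphi=j}\varphi(x)^2\le(3kq)^j\qquad\text{for every }x. \tag{4}$$

For $1\le j\le g$, give the functions of degree $j$ distinct binary labels of length $j\ell$.

A *carrier* is a triple $c=(\varphi,A,i)$, where $\varphi$ has degree $j\in\{1,\dots,g\}$, $A\subseteq\{1,\dots,K\}$, and $0\le i<N$. It determines a set $I_c$ of $K+j\ell+1$ register coordinates:

- member $1$ of clock pair $a$ if $a\in A$, and member $0$ otherwise;
- one member of each of the first $j\ell$ label pairs, as specified by the label of $\varphi$;
- tuning coordinate $i$.

Let $h$ be an eigenfunction of $L$ for $\gamma$, and let $f_j$ be an eigenfunction belonging to $e(R\gamma|I_c|)$. Scale both to have maximum modulus $1$. Define

$$\psi_c(x)=q^{-j/2}\varphi(x),\qquad \xi_c(y)=f_j(\text{switch})\prod_{l\in I_c}h(y_l).$$

Both functions are bounded by $1$ and have mean zero. The sets $I_c$ are distinct, so the $\xi_c$ are orthogonal. Also $\|\xi_c\|_2^2\ge q^{-|I_c|-1}$, and $\xi_c$ is an eigenfunction of the idle generator with eigenvalue

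$$\rho_{j,i}=e(R\gamma|I_c|)+i\varepsilon\gamma/N.$$

By (3), these numbers are admissible nodes in Lemma 2 for each $j$.

We let the die $\omega_0$ select at most one carrier. It selects a given carrier of degree $j$ with probability $p_c\ge1/(2gM_j)$, where $M_j=(3kq)^j2^KN$. This is possible because there are at most $M_j$ carriers of degree $j$, and $gM_j\le n^2$. When $c$ is selected, put

$$\mathcal Y=\{y:2\omega_1\le1+\xi_c(y)\},$$

$$\mathcal X=\{x:2\omega_2\le1+\psi_c(x)\},\qquad \mathcal X'=\{x:2\omega_2\le1+\kappa_c\psi_c(x)\}.$$

The numbers $\kappa_c\in[-1,1]$ will be chosen below. When no carrier is selected, the three sets are empty. We use the following operations on a block.

| Operation | Coordinates refreshed | Condition |
|---|---|---|
| 1 | $x$ | $z=z_0$ |
| 2 | $y$ | $z=z_0$ and $x\in\mathcal X'$ |
| 3 | $x$ | $z=z_0$ and $y\in\mathcal Y$ |
| 4 | all auxiliary coordinates | none |
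| 5 | $x$ | $z=z_0$ and $y\in\mathcal Y$ |
| 6 | $y$ | $z=z_0$ and $x\in\mathcal X$ |
| 7 | $x$ | $z=z_0$ |
| 8 | gate and dice | none |
| tick $a$, for $1\le a\le K$ | member $1$ of clock pair $a$ | none |

No condition involves a coordinate that its operation refreshes. Operations 5–8 write to the memory, operations 1–4 read from it, and the ticks measure time. For a set $U$ of ticks, let $\hat S(U)$ be the point of $[T,2T]$ nearest to $T\log(K/(K-|U|))$, taking $\hat S(U)=2T$ if $|U|=K$.

**Lemma 3.** *The numbers $\kappa_c\in[-1,1]$ can be chosen so that the following holds. Apply operations $4,5,6,7,8$ to a block. Then run the idle dynamics for a total time $S\in[T,2T]$, interrupted by ticks whose indices form the set $U$. Finally apply operations $1,2,3,4$. If $|S-\hat S(U)|\le\zeta T$, then from every initial state the block ends within $n^{-2}$ of uniform in total variation.*

*Proof.* We follow the density of the block minus $1$. All the operations fix constants and contract the $L^1$ norm. If the main coordinates start at $x_0$, the centered density after the first operation 4 is

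$$u(x)=\sum_{\varphi\ne1}\varphi(x_0)\varphi(x),\qquad \|u\|_1\le2.$$

Write $|\mathcal X'|$ and $|\mathcal Y|$ for uniform probabilities. Where $z\ne z_0$, operations 5–7 do nothing. Where $z=z_0$, and for fixed dice, they give successively

$$u(1-\mathbf 1_{\mathcal Y}),\qquad u(1-\mathbf 1_{\mathcal Y})+u\mathbf 1_{\mathcal X}(\mathbf 1_{\mathcal Y}-|\mathcal Y|),\qquad \langle u,\mathbf 1_{\mathcal X}\rangle(\mathbf 1_{\mathcal Y}-|\mathcal Y|).$$

Operation 8 averages over the gate and the dice. Up to an $L^1$ error $O(n^{-5})$ caused by the mesh of the dice, the result is

$$(1-\theta)u+\frac\theta4\sum_cp_c\langle u,\psi_c\rangle\xi_c.$$

Tick $a$ annihilates $\xi_c$ if $a\in A$ and fixes it otherwise. It also fixes every function of $x$. After the idle period we therefore have $(1-\theta)e^{-SL_x}u+w$, where

$$w(y)=\frac\theta4\sum_{c:\,A\cap U=\emptyset}p_c\langle u,\psi_c\rangle e^{-\rho_{j,i}S}\xi_c(y).$$

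Where $z=z_0$, and for fixed dice, operations 1–3 now give successively

$$w,\qquad w(1-\mathbf 1_{\mathcal X'}),\qquad w(1-\mathbf 1_{\mathcal X'})+w\mathbf 1_{\mathcal Y}(\mathbf 1_{\mathcal X'}-|\mathcal X'|).$$

Since $w$ has mean zero, the average of the last expression over $y$ is $\langle w,\mathbf 1_{\mathcal Y}\rangle(\mathbf 1_{\mathcal X'}-|\mathcal X'|)$. The final operation 4 thus leaves

$$(1-\theta)^2e^{-SL_x}u+\frac\theta4\sum_cp_c\kappa_c\langle w,\xi_c\rangle\psi_c,$$

again up to $O(n^{-5})$. By the orthogonality of the $\xi_c$, this equals $\sum_{\varphi\ne1}m_\varphi\varphi(x_0)\varphi$. For $\varphi$ of degree $j\le g$,

$$m_\varphi=(1-\theta)^2e^{-\lambda_\varphi S}+\sum_i\sum_{A\cap U=\emptyset}\alpha_c\kappa_ce^{-\rho_{j,i}S},\qquad \alpha_c=\Big(\frac{\theta p_c}4\Big)^2q^{-j}\|\xi_c\|_2^2. \tag{5}$$

For larger degrees only the first term is present.

Fix $\varphi$ of degree $j\le g$, and fix $i$. By inclusion–exclusion there are numbers $b_A$ such that, for every set $U$,

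$$\sum_{A\cap U=\emptyset}b_A=-(1-\theta)^2a_i(\lambda_\varphi,\hat S(U)),$$

where the $a_i$ come from Lemma 2. They satisfy $|b_A|\le2^Ke^{-jN}$. Set $\kappa_c=b_A/\alpha_c$. Our lower bounds on $\theta$, $p_c$, and $\|\xi_c\|_2$ give

$$2^K/\alpha_c\le\Delta^{10+14j+7j\log_2q+o(j)}\le e^{jN},$$

so $|\kappa_c|\le1$, as required. This choice depends on neither $S$ nor $U$.

Now (5), Lemma 2, and (2) give $|m_\varphi|\le n^{-3}$ in degrees at most $g$. In degree $j>g$ we have $|m_\varphi|\le e^{-j\gamma T}\le e^{-6jN}$. By (2) and (4),

$$\sum_{\varphi\ne1}m_\varphi^2\varphi(x_0)^2\le n\cdot n^{-6}+\sum_{j>g}e^{-11jN}\le2n^{-5}.$$

The $L^1$ norm is at most the $L^2$ norm, and the lemma follows. □

It remains to have a symmetric chain perform these operations in the right order. This is the task of the controller. Its state space is $V\times V^m$, where $m$ is least such that $q^{m+1}\ge\Delta^2$.

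Let $v$ be a leaf of a spanning tree of $G$, and let $v'$ be its neighbor in the tree. In the layer $\{v\}\times V^m$, choose $K+8$ *special* vertices, one for each operation, so that vertices $1,\dots,8$ form a path. The remaining $b$ vertices form the *bulk*. The bulk is connected, and $\Delta^2/2\le b\le q\Delta^2$.

Give every edge within the bulk rate $\sqrt n$. Give rate $\beta=b/T$ to the seven edges of the path. Also give rate $\beta$ to the edges joining vertices $1$ and $8$, and each tick vertex, to their neighbors in the layer $\{v'\}\times V^m$. We call these $K+2$ neighbors *ports*. All other rates are zero.

A *good window* is a stretch of the controller's trajectory with the following properties:

- It passes directly through $4,5,6,7,8$, then spends a total time $S\in[T,2T]$ in the bulk, leaving it only for tick vertices, and then passes directly through $1,2,3,4$.
- The set $U$ of ticks visited satisfies $|S-\hat S(U)|\le\zeta T$.
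- It makes at most $\log n$ visits to special vertices, and each lasts at least $\Delta^{-3}$.

**Lemma 4.** *There are absolute constants $c_1,C_1>0$ such that the controller has spectral gap at least $c_1\beta$ and, from every initial state, completes a good window by time $C_1T$ with probability at least $19/20$.*

*Proof.* Let $H_0$ be the generator formed by the bulk edges. A connected graph on $b$ vertices has Laplacian gap at least $b^{-2}$, so the gap $\Gamma$ of $H_0$ is at least $\sqrt n/b^2\ge n^{0.46}/q^2$. In particular, $\Gamma\ge\beta$.

Let $f$ be a function on the controller, let $\bar f$ be its mean on the bulk, and let $\mathcal E$ be the sum over edges of the rate times the squared increment of $f$. The sum of $(f-\bar f)^2$ over the bulk is at most $\mathcal E/\Gamma$. Every special vertex is joined to a port by at most four edges of rate $\beta$, and these routes use each edge and port at most four times. So the sum of $(f-\bar f)^2$ over all vertices is at most an absolute constant times $\mathcal E/\beta$. This proves the first assertion.

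Next consider one sojourn in the bulk. Let $H_1$ be the diagonal matrix equal to $\beta$ at the ports and zero elsewhere. Its mean diagonal entry is $\nu=(K+2)/T$. By elementary perturbation theory, the least eigenvalue of $H_0+H_1$ is $\nu+O(\beta^2/\Gamma)$, its unit eigenvector is within $O(\beta/\Gamma)$ of the constant one, and all other eigenvalues are at least $\Gamma$. Consequently, for $n^{-1/4}\le s\le(\log n)^3$, every entry of $e^{-s(H_0+H_1)}$ is within $n^{-2/5}$ of $e^{-\nu s}/b$.

Multiplying an entry by $\beta$ gives the density of exit through a given port at time $s$. Thus, from any starting point, the exit time and port are within $n^{-1/5}$ in total variation of an exponential time of rate $\nu$ and an independent uniform port. Only $O(K)$ sojourns are expected in time $O(T)$. We may therefore, at a cost $o(1)$ in probability, treat the bulk as a single state that is left at rate $1/T$ through each port.

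Measured in bulk time, excursions into the path $1,\dots,8$ then occur at rate $2/T$. Independently, each is a direct passage from $1$ to $8$ and back to the bulk with probability $2^{-9}$. So two consecutive excursions are both direct passages, separated by a bulk time $S\in[T,2T]$, with probability $2^{-18}(e^{-2}-e^{-4})$.

Given $S$, the number $K-|U|$ is binomial with parameters $K$ and $e^{-S/T}$. By Chebyshev's inequality, $|S-\hat S(U)|\le\zeta T$ except with probability $O(1/(K\zeta^2))=o(1)$. The expected number of special visits in the window is $O(K)$, and each is shorter than $\Delta^{-3}$ with probability at most $2\beta\Delta^{-3}\le2q/\Delta$. Hence the last requirement also holds with probability $1-o(1)$.

Disjoint pairs of excursions are independent trials whose success probability is bounded below by an absolute constant. Each takes expected time at most $2T$, since the time spent at special vertices is negligible. This proves the second assertion. □

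We can now define the generator $\mathcal L$ on $V^n$. The controller moves as above, regardless of the blocks. While it is in the bulk, all blocks follow the idle dynamics. While it is at a special vertex, the idle dynamics stops, and each block that meets the condition of the corresponding operation runs the listed coordinates at rate $R$.

We make one exception. Operations $1,3,5,7$ are suspended whenever more than $n/(3kR)$ blocks have $z=z_0$. Every move changes one coordinate along an edge of $G$, at a rate determined by that edge and the other coordinates. So $\mathcal L$ is symmetric. Put

$$P=I-\mathcal L/\Omega,\qquad \Omega=n(1+\Delta^{-2}).$$

**Lemma 5.** *The matrix $P$ is a chain on $G^n$ with $D(P)\le\delta$. Its eigenvalues other than the simple eigenvalue $1$ lie in $[-1+\Delta^{-2},\,1-(1-4\varepsilon)\gamma/n]$.*

*Proof.* The main coordinates move at total rate at most $n$; at special vertices this follows from the exception just made. The auxiliary and controller coordinates move at total rate

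$$O\big((n/k)R\log n+\sqrt n\log n\big)=o(n\Delta^{-2}).$$

Hence $P$ is stochastic, with diagonal entries at least $\Delta^{-2}/2$. This gives the lower bound on the eigenvalues.

When the controller is in the bulk, the same estimates show that the rows of $P$ and $Q_n$ differ by $O(\Delta^{-2})$. The remaining rows form a fraction $O(K\Delta^{-2})$ of all rows. Thus $D(P)\le\delta$.

For the gap, let $f$ have mean zero. Write $f=f_0+f_1$, where $f_0$ is the average of $f$ over the controller. Let $\Pi$ subtract the average over the blocks, so that $\Pi f_0=f_0$. Discarding the block moves made at special vertices gives

$$\langle f,\mathcal Lf\rangle\ge c_1\beta\|f_1\|_2^2+(1-3\varepsilon)\gamma\,\|\mathbf 1_{\rm bulk}\Pi f\|_2^2.$$

Here $\|\mathbf 1_{\rm bulk}\Pi f\|_2\ge(1-o(1))\|f_0\|_2-\|f_1\|_2$. Apply the inequality $(s-t)_+^2\ge(1-\eta)s^2-t^2/\eta$ with $\eta=\beta^{-1/2}$. Since $\beta\to\infty$, we obtain

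$$\langle f,\mathcal Lf\rangle\ge(1-3\varepsilon-o(1))\gamma\|f\|_2^2.$$

Dividing by $\Omega$ finishes the proof. □

**Theorem.** *Let $Q$ be a symmetric irreducible stochastic matrix on at least two points, with graph $G$ and spectral gap $\gamma$. There is a constant $C=C(Q)$ such that the following statements hold for every $\varepsilon\in(0,1)$, all $n\ge n_0(Q,\varepsilon)$, and all $\delta$ with $n^{-1/2}\le\delta\le n^{-1/\log\log n}$.*

*(a) Every chain on $G^n$ with $D(P)\le\delta$ has $\tau(P)\ge(n/\gamma)(\log(1/\delta)-C)$.*

*(b) Some chain on $G^n$ has $D(P)\le\delta$, $\mu(P)\le1-(1-\varepsilon)\gamma/n$, and $\tau(P)\le(C/\varepsilon)\,n\log(1/\delta)$.*

*Proof.* Part (a) is Lemma 1. For (b), suppose first that $\delta\ge n^{-1/100}$, and use the construction above with $\varepsilon/8$ in place of $\varepsilon$. Lemma 5 gives the bounds on $D(P)$ and $\mu(P)$.

Run the continuous-time chain until time $C_1T$. Condition on a trajectory of the controller that contains a good window, and on the state of the blocks when that window opens. Ignore the suspension rule for the moment, so that the blocks evolve independently.

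A visit of length at least $\Delta^{-3}$ performs its operation on a block with total variation error $O(ke^{-\gamma\Delta})$. By Lemma 3, each block ends the window within $2n^{-2}$ of uniform. Jointly, the blocks are then within $o(1)$ of uniform.

Now restore the suspension rule. The gates evolve independently of the other block coordinates. They are within $o(1)$ of uniform from the end of the first operation 4 onward, and they are constant during operations 5–7 and during operations 1–3. There are at most $n/k$ blocks, so Markov's inequality bounds the probability of a suspension in the window by $6\theta R+o(1)=o(1)$. The conclusion is therefore unchanged.

All later block moves preserve the uniform distribution. By the gap bound in Lemma 4, the controller is itself within $o(1)$ of uniform at time $C_1T$. Averaging over its trajectory, we find that the whole chain is within $1/20+o(1)$ of uniform at that time. Equivalently,

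$$\max_x\|e^{-s(I-P)}(x,\cdot)-\pi\|_{\rm TV}\le1/10\qquad\text{for some }s\text{ with }n\le s\le(C'/\varepsilon)\,n\log(1/\delta), \tag{6}$$

where $C'$ depends only on $Q$.

If instead $n^{-1/2}\le\delta<n^{-1/100}$, take $P=\delta I+(1-\delta)Q_n$. The bounds on $D(P)$ and $\mu(P)$ are immediate. The coordinates are independent in continuous time, so (6) holds with $s=3n(\log n)/\gamma$.

It remains to pass to discrete time. We use a maximal function, as in Basu, Hermon, and Peres [1]. In both cases the nontrivial eigenvalues of $P$ lie in $[-1+n^{-1/2},\bar\mu]$, where $\bar\mu=1-\gamma/(2n)$. For $B\subseteq V^n$, put

$$f=\mathbf 1_B-\pi(B),\qquad J=\lceil8n/\gamma\rceil,\qquad f^*=\sup_{t\ge J}|P^tf|.$$

For $t\ge J$, the function $\lambda^t(1-\lambda)$ is increasing on $[0,\bar\mu]$. Consequently,

$$\begin{aligned}\|f^*\|_2&\le\|P^Jf\|_2+\sum_{t\ge J}\|P^t(I-P)f\|_2\\&\le\bar\mu^J+\sum_{t\ge J}\Big(\bar\mu^t(1-\bar\mu)+2(1-n^{-1/2})^t\Big)\le2e^{-4}+o(1).\end{aligned}$$

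Let $(X_t)$ be the discrete chain started at $x$, and let $M$ be an independent Poisson variable with mean $s$. The law of $X_M$ is the one appearing in (6). For $t=\lceil2s\rceil+J$, the Markov property at time $M$ gives

$$|P^tf(x)|\le\mathbf{prob}(M>2s)+\mathbf E f^*(X_M)\le\frac1{10}+2e^{-4}+o(1)<\frac14.$$

This holds for every $x$ and $B$, so $\tau(P)\le\lceil2s\rceil+J$, which proves (b). □
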